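# On Topological Obstructions to Improving the Cramér–Rao Bound: an Approach via Scalar Curvature and the Yamabe Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular model with $d$ parameters, the mean squared Fisher–Rao error of an efficient estimator is $d/n$ to first order. We ask which closed manifolds carry a model in which the correction of order $1/n^2$ is negative at every parameter.

For estimators with negligible bias, these are exactly the manifolds that admit positive scalar curvature. For the maximum likelihood estimator the same condition is necessary and sufficient up to dimension $13$, and every manifold qualifies from dimension $14$ on. For arbitrary estimators the obstruction disappears from dimension $5$ on.

We also determine the best volume normalized coefficient over all models. It is $-8\pi/3$ times the Euler characteristic on a surface, and $-2/3$ times the Yamabe invariant on every obstructed manifold of higher dimension. In particular, it distinguishes homeomorphic smooth four manifolds. An improvement in every direction is characterized by positivity of a Bakry–Émery Ricci tensor and forces the fundamental group to be finite.

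## Notation

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $\Theta$, $d$ | Parameter manifold, dimension | $s_i$, $q_{ij}$ | Score, covariant Hessian of $\log p_\theta$ |
| $g$, $\nabla$ | Fisher metric, Levi-Civita connection | $U_i$ | Score of the sample |
| $dv$, $V$ | Volume measure, total volume | $T_{ijk}$, $\tau_i$ | Cubic score tensor and its trace |
| $\mathrm{Ric}$, $\mathrm{Scal}$ | Ricci and scalar curvature | $G_{ij}$, $\gamma^2$ | Efron curvature tensor and its trace |
| $\chi(\Theta)$ | Euler characteristic | $\Delta_n$ | Fisher normal error |
| $Y(\Theta)$ | Yamabe invariant | $b_n$, $C_n$ | Rescaled bias and second moment correction |

## 1. Introduction

Let $\{p_\theta\}_{\theta\in\Theta}$ be a regular model with Fisher metric $g$, and let $\hat\theta_n$ be an estimator based on $n$ independent observations. Its Fisher normal error is $\Delta_n=\exp_\theta^{-1}(\hat\theta_n)$. For the usual efficient estimators,

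$$
\mathbb E_\theta|\Delta_n|^2=\mathbb E_\theta\,\mathrm{dist}_g(\hat\theta_n,\theta)^2=\frac dn+\frac{c(\theta)}{n^2}+o(n^{-2}).
$$

The Cramér–Rao term $d/n$ is the same for all models. Amir and Ghosh [3] compute the next term under hypotheses that make it nonnegative, and propose it as a regularization criterion. Without those hypotheses it can have either sign. Locally it can always be made negative by shrinking toward a point, at a cost elsewhere. On a closed manifold that cost cannot be moved to a boundary or to infinity. This leads to the following question.

*On which closed manifolds is there a model with an estimator whose risk is below $d/n$ at every parameter, and how small can the coefficient of $1/n^2$ be made?*

Theorem 8 answers the first part as follows.

| Estimator | Such a model exists if and only if |
|---|---|
| bias $o(1/n)$ | $\Theta$ admits positive scalar curvature |
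| maximum likelihood | $\Theta$ admits positive scalar curvature, or $d\ge14$ |
| arbitrary | $\Theta$ admits positive scalar curvature, or $d\ge5$ |

It also gives the sharp constant. For example, in every regular model on a closed surface, every estimator satisfies

$$
\sup_\theta\mathbb E_\theta|\Delta_n|^2>\frac2n-\frac{8\pi\chi(\Theta)}{3Vn^2}
$$

for large $n$, and the constant cannot be improved.

The critical dimensions have a conformal origin. After optimization over models, the three problems are governed by the operators $\alpha\nabla^*\nabla+\mathrm{Scal}$ with $\alpha=0$, $6(d+2)/(d+8)$ and $6$. The obstruction disappears when $\alpha$ exceeds the constant $4(d-1)/(d-2)$ of the conformal Laplacian.

### 1.1 Relation to previous work

Second order expansions for efficient estimators are classical [4, 9], and Sheena [20] expands the divergence risks of maximum likelihood in general models. Curvature corrections to the information inequality appear in the work of Oller and Corcuera [19] and Smith [21]. Lower bounds for the integrated and maximum Fisher–Rao risks are given in [8]. The relation between second order minimaxity and Schrödinger operators is due to Levit [17].

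The closest statistical work is that of Butler and Levit [7], who treat a closed submanifold of Euclidean space observed in Gaussian noise. Their expansion contains the curvature coefficient $-2/3$ and leads to an eigenvalue problem. Section 3 extends this calculation to all regular models and all measurable estimators. These works study a fixed model. The optimization over models, the sharp topological constants and the critical dimensions appear to be new. The critical dimensions do not occur in Gaussian regression (Remark 9).

On the geometric side, Akutagawa, Ishida and LeBrun [1] express Perelman's invariant, which is the case $\alpha=4$, through the Yamabe invariant. Antonelli, Frenck and Hanke [5] prove that above the conformal constant every closed manifold has a metric with $\alpha\nabla^*\nabla+\mathrm{Scal}>0$. Proposition 7 is a volume normalized form of these results, and we claim no novelty for it.

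Lê [14] realizes any metric and cubic tensor on a compact manifold by a model. We also need the Efron curvature to be negligible, which we arrange after rescaling by exponentiating a contrast function of the kind constructed by Matumoto [18].

### 1.2 Organization of the article

Section 2 introduces the models and their tensors. Section 3 finds the optimal coefficients in a fixed model, and Section 4 constructs models with prescribed geometry. Section 5 proves the main theorem, Section 6 treats the full second moment, and Section 7 lists further questions. The asymptotic estimates are proved in the Appendix.

## 2. Regular Models on Closed Manifolds

### 2.1 Standing assumptions

Throughout, $\Theta$ is a connected compact smooth manifold without boundary, of dimension $d\ge1$.

**Definition 1 (Regular model).** A family of probability densities $p_\theta$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$ is *regular* if the following hold.

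1. For every $x$, the function $\theta\mapsto p_\theta(x)$ is positive and smooth.
2. The envelopes $F_k(x)=1+\max_{1\le j\le k}\sup_\theta|\nabla^j\log p_\theta(x)|$, computed in any fixed metric, satisfy $\sup_\theta\mathbb E_\theta F_k^m<\infty$ for all $k,m$.
3. Distinct parameters give distinct distributions, and the Fisher information $g$ is positive definite.

The second condition is automatic when $\mathcal X$ is finite.

We write tensors in a $g$-orthonormal frame, sum repeated indices, and identify vectors with one-forms. Thus the inverse Fisher information is also written $g$. Our conventions are $\mathrm{Ric}_{ij}=R_{ikjk}$ and $(\mathcal L_bg)_{ij}=\nabla_ib_j+\nabla_jb_i$. We often write $\mathbb E$ for $\mathbb E_\theta$.

The Sobolev inequality on $\Theta$ bounds $\sup_\theta p_\theta$ by a constant times $F_{d+1}^{d+1}\int p_\theta\,dv$. Hence $F_k^m\sup_\theta p_\theta\in L^1(\mu)$ for all $k,m$. Dominated convergence then gives

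$$
\nabla_k\,\mathbb E[f]=\mathbb E[\nabla_kf+U_kf]\tag{1}
$$

for every tensor field $f(\theta,X_1,\dots,X_n)$ that is smooth in $\theta$ and whose $C^j$ norms are bounded by polynomials in the envelopes.

### 2.2 Likelihood tensors

Put $s=\nabla\log p_\theta$, $q=\nabla^2\log p_\theta$, $T_{ijk}=\mathbb E[s_is_js_k]$ and $\tau_i=T_{ikk}$. Applying (1) to $1$, $s_i$, $s_is_j$ and $q_{ij}$, and permuting indices, gives

$$
\mathbb Es_i=0,\qquad \mathbb Eq_{ij}=-g_{ij},\qquad \mathbb E[q_{ij}s_k]=-\tfrac12T_{ijk},\qquad \mathbb E[\nabla_kq_{ij}]=\tfrac12T_{ijk}.\tag{2}
$$

The residual of $q_{ij}$ after regression on $1$ and $s$ is therefore

$$
h_{ij}=q_{ij}+g_{ij}+\tfrac12T_{ijk}s_k .
$$

Define

$$
G_{ij}=\mathbb E[h_{ik}h_{jk}],\qquad \gamma^2=\operatorname{tr}G,\qquad Q_{ij}=G_{ij}+\tfrac18T_{ikl}T_{jkl}.
$$

Both $G$ and $Q$ are positive semidefinite. For $d=1$, $\gamma$ is Efron's statistical curvature.

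**Lemma 2 (Closed models are curved).** *The function $\gamma^2$ is not identically zero.*

*Proof.* Otherwise, for almost every $x$, the field $h(\cdot,x)$ vanishes on a countable dense set, hence everywhere. At a minimum of $\theta\mapsto p_\theta(x)$ we have $s=0$ and $q\succeq0$, so $h=q+g\ne0$. ∎

### 2.3 Estimators and risk coefficients

An estimator is a measurable map $\hat\theta_n:\mathcal X^n\to\Theta$. Its error $\Delta_n\in T_\theta\Theta$ is a shortest vector with $\exp_\theta\Delta_n=\hat\theta_n$, chosen measurably on the cut locus. Set

$$
b_n=n\,\mathbb E\Delta_n,\qquad C_n=n^2\Big(\mathbb E[\Delta_n\otimes\Delta_n]-\frac gn\Big).
$$

The *risk coefficient* of a sequence of estimators is

$$
\limsup_n\ \sup_\theta\operatorname{tr}C_n=\limsup_n\ n^2\Big(\sup_\theta\mathbb E_\theta|\Delta_n|^2-\frac dn\Big).
$$

We consider three classes of sequences:

- the class $\mathrm{all}$ contains every sequence;
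- the class $\mathrm{ML}$ consists of the measurable maximizers $\hat\theta_n^{\mathrm{ML}}$ of the likelihood, which exist by compactness;
- the class $\mathrm{unb}$ consists of the sequences with $b_n\to0$ uniformly.

For each class $\star$, let $r_\star$ be the infimum of its risk coefficients.

## 3. A Second Order Expansion for Arbitrary Estimators

### 3.1 Attainable corrections

For a one-form $b$, define

$$
\mathcal C(b)=Q-\tfrac23\mathrm{Ric}+\mathcal L_bg+b\otimes b .
$$

When $b$ is only square integrable, this is understood as a distribution.

**Theorem 3 (Attainable corrections).** *In a regular model the following hold.*

1. *Let $b$ be smooth and $w=b+\tau/4$. The estimator*
$$
\hat\theta_n=\exp_{\hat\theta_n^{\mathrm{ML}}}\big(n^{-1}w(\hat\theta_n^{\mathrm{ML}})\big)
$$
*satisfies $b_n\to b$ and $C_n\to\mathcal C(b)$ uniformly. Maximum likelihood is the case $b=-\tau/4$.*

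2. *Take any sequence of estimators, and suppose that $\int\operatorname{tr}C_n\,dv$ is bounded above along a subsequence. Along a further subsequence, $b_n$ converges weakly in $L^2$ to some $b$, and*
$$
\liminf_n\int\langle C_n,W\rangle\,dv\ \ge\ \int\langle\mathcal C(b),W\rangle\,dv
$$
*for every smooth symmetric tensor $W\succeq0$.*

The proof is given in Sections 8.1 and 8.2.

**Remark 4 (The tensor of Amir and Ghosh).** The tensor $P$ of [3] equals $Q+\frac1{16}\tau\otimes\tau$. The second moment correction for maximum likelihood is thus $P-\frac23\mathrm{Ric}-\frac14\mathcal L_\tau g$. The bias and mixed moment hypotheses of [3] suppress the last two terms, which are the only ones that can be negative.

### 3.2 The three risk coefficients

For $\alpha\ge0$ and a smooth function $f$, put

$$
\lambda_\alpha(f)=\inf\Big\{\int(\alpha|\nabla u|^2+fu^2)\,dv\ :\ u\in C^\infty(\Theta),\ \int u^2\,dv=1\Big\}.
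$$

This is nondecreasing in $\alpha$ and $f$, and $\lambda_0(f)=\min f$. For $\alpha>0$ the infimum is attained by a smooth positive eigenfunction.

Let $\beta>0$ and let $u$ be this eigenfunction for $\alpha=6/\beta$. Integrating by parts and completing the square gives, for every $b\in L^2$,

$$
\int u^2\big(2\operatorname{div}b+\beta|b|^2-\tfrac23f\big)\,dv\ \ge\ -\tfrac23\lambda_{6/\beta}(f).\tag{3}
$$

For $b=(2/\beta)\nabla\log u$, the eigenvalue equation gives the pointwise identity

$$
2\operatorname{div}b+\beta|b|^2-\tfrac23f=-\tfrac23\lambda_{6/\beta}(f).\tag{4}
$$

Finally, decompose the cubic tensor orthogonally into its trace free and pure trace parts:

$$
T_{ijk}=T^\circ_{ijk}+\frac{\tau_ig_{jk}+\tau_jg_{ik}+\tau_kg_{ij}}{d+2},\qquad |T|^2=|T^\circ|^2+\frac{3|\tau|^2}{d+2}.\tag{5}
$$

**Proposition 5 (Risk coefficients of a fixed model).** *With $b=-\tau/4$,*

$$
\begin{aligned}
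r_{\mathrm{all}}&=-\tfrac23\lambda_6\big(\mathrm{Scal}-\tfrac32\operatorname{tr}Q\big),\\
r_{\mathrm{unb}}&=-\tfrac23\lambda_0\big(\mathrm{Scal}-\tfrac32\operatorname{tr}Q\big),\\
r_{\mathrm{ML}}&=\max_\Theta\Big(\gamma^2+\tfrac18|T^\circ|^2-\tfrac23\mathrm{Scal}+2\operatorname{div}b+\frac{d+8}{d+2}|b|^2\Big).
\end{aligned}
$$

*Each value is attained in its class. Every sequence in the class $\star$ satisfies $\liminf_n\sup_\theta\operatorname{tr}C_n\ge r_\star$.*

*Proof.* Put $f=\mathrm{Scal}-\frac32\operatorname{tr}Q$. For any one-form $b'$,

$$
\operatorname{tr}\mathcal C(b')=2\operatorname{div}b'+|b'|^2-\tfrac23f.
$$

By Theorem 3(1), the first value is attained with the one-form in (4) for $\beta=1$, and the second with $b'=0$.

For the lower bounds we may assume that the lower limit is not $+\infty$, and pass to a subsequence realizing it. Apply Theorem 3(2) with $W=u^2g$ and $\int u^2dv=1$. For arbitrary estimators, choose $u$ as in (3) with $\beta=1$. For the class $\mathrm{unb}$ the weak limit of $b_n$ is zero, and we take the supremum over $u$.

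The last formula is $\max\operatorname{tr}\mathcal C(-\tau/4)$, since (5) gives $\frac18|T|^2=\frac18|T^\circ|^2+\frac6{d+2}|b|^2$. ∎

Set

$$
\alpha_{\mathrm{all}}=6,\qquad \alpha_{\mathrm{ML}}=\frac{6(d+2)}{d+8},\qquad \alpha_{\mathrm{unb}}=0.
$$

Discarding $|T|^2$ in the first two formulas, and discarding $|T^\circ|^2$ and using (3) in the third, we obtain in all three cases

$$
r_\star\ \ge\ -\tfrac23\lambda_{\alpha_\star}\big(\mathrm{Scal}-\tfrac32\gamma^2\big).\tag{6}
$$

## 4. Models with Prescribed Geometry

By Lemma 2 the Efron curvature cannot be removed. It can, however, be made negligible compared with the Riemannian curvature and the cubic tensor.

**Proposition 6 (Realization with small Efron curvature).** *Let $g^0$ be a smooth metric and $T^0$ a smooth symmetric cubic tensor on $\Theta$. There are regular models on finite sample spaces, indexed by large $t$, whose covariant tensors satisfy*

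$$
g/t\to g^0\ \text{ and }\ T/t\to T^0\ \text{ in }C^2,\qquad G\to0\ \text{ uniformly}.
$$

*Proof.* In this proof frames, norms and exponential maps refer to $g^0$, whose connection is $\nabla^0$. Choose a smooth function $\rho$ on $\Theta\times\Theta$, positive off the diagonal, such that near the diagonal

$$
\rho(\theta,x)=\tfrac12|v|^2+\tfrac1{12}T^0_\theta(v,v,v),\qquad v=\exp_\theta^{-1}x .
$$

We first take $\mathcal X=\Theta$, with densities $p_\theta(x)\propto e^{-t\rho(\theta,x)}$ relative to the volume of $g^0$.

*Step 1. Laplace estimates.* Let $w=-\nabla^0_\theta\rho$. Since $\nabla^0_jv_i=-g^0_{ij}+O(|v|^2)$, we have $w=v+\frac14T^0(\cdot,v,v)+O(|v|^3)$ and

$$
\nabla^0_jw_i=-g^0_{ij}-\tfrac12T^0_{ijk}w_k+e_{ij},\tag{7}
$$

where $e$ is smooth on $\Theta\times\Theta$ and is $O(|v|^2)$ at the diagonal.

The Morse lemma with parameters gives, locally in $\theta$, coordinates $y=v+O(|v|^2)$ in which $\rho=|y|^2/2$. In these coordinates derivatives in $\theta$ fall only on the amplitude of a Laplace integral. Odd monomials integrate to zero, and the region away from the diagonal contributes an exponentially small amount. Hence, if $f(\theta,x)$ is smooth and $O(|v|^m)$ at the diagonal,

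$$
\mathbb Ef=O(t^{-\lceil m/2\rceil}),\qquad \mathbb E[w\otimes w]=t^{-1}g^0+O(t^{-2}),\tag{8}
$$

in every $C^k(\Theta)$.

*Step 2. The likelihood tensors.* The score is $s=t(w-\mathbb Ew)$, so $g=tg^0+O(1)$ in every $C^k$. The difference $\Gamma$ between the connections of $g$ and $g^0$ is therefore $O(1/t)$ in every $C^k$. By (7),

$$
q_{ij}-\mathbb Eq_{ij}=-\big(\tfrac12T^0_{ijl}+\Gamma^l_{ij}\big)s_l+t(e_{ij}-\mathbb Ee_{ij}).
$$

Using (2) and (8), we obtain in every $C^k$

$$
T_{ijk}=(T^0_{ijl}+2\Gamma^l_{ij})g_{lk}-2t^2\operatorname{Cov}(e_{ij},w_k)=tT^0_{ijk}+O(1).
$$

Moreover, $h$ is the residual of $te$ after regression on $1$ and $s$. Thus $\mathbb E|h|^2\le t^2\mathbb E|e|^2=O(1)$, and

$$
G_{ij}=g^{kl}\,\mathbb E[h_{ik}h_{jl}]=O(1/t).
$$

*Step 3. Identifiability and discretization.* Fix an embedding $\iota:\Theta\to\mathbb R^N$. By (8), the map $\theta\mapsto\mathbb E_\theta\iota(X)$ tends to $\iota$ in $C^1$. It is therefore an embedding for large $t$.

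Fix such a $t$ and replace the volume measure by finitely supported positive measures $\mu_j$ converging weakly to it. For smooth $f$, the functions $\int f(\cdot,x)\,d\mu_j(x)$ converge in every $C^k$, by pointwise convergence and equicontinuity. Hence so do $g$, $T$, $G$ and $\mathbb E_\theta\iota(X)$. For large $j$ the last map is still an embedding, so the finite model is identifiable. Taking $j=j(t)$ large enough proves the proposition. ∎

## 5. The Optimal Coefficient over All Models

### 5.1 Conformal geometry

For $d\ge3$, put $\alpha_c=4(d-1)/(d-2)$ and

$$
Y[g]=\inf_{u\ne0}\frac{\int(\alpha_c|\nabla u|^2+\mathrm{Scal}\,u^2)\,dv}{\|u\|_{2d/(d-2)}^2},\qquad Y(\Theta)=\sup_gY[g].
$$

We use the following results.

- The infimum $Y[g]$ is attained, and the conformal class of $g$ contains a unit volume metric with constant scalar curvature $Y[g]$. Moreover, $Y(\Theta)>0$ exactly when $\Theta$ admits positive scalar curvature [16].
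- If $Y(\Theta)>0$, there are unit volume metrics with arbitrarily large $\min\mathrm{Scal}$ ([13], see also [1, Lemma 2]).

**Proposition 7 (The largest normalized eigenvalue).** *For $\alpha\ge0$,*

$$
\sup_gV^{2/d}\lambda_\alpha(\mathrm{Scal})=
\begin{cases}
4\pi\chi(\Theta),& d\le2,\\
Y(\Theta),& d\ge3,\ Y(\Theta)\le0,\ \alpha\le\alpha_c,\\
+\infty,&\text{otherwise}.
\end{cases}
$$

*Proof.* For $d=1$ both sides vanish. For $d=2$, the constant test function and the Gauss–Bonnet theorem give the upper bound, and a metric of constant curvature attains it.

Let $d\ge3$. If $Y(\Theta)>0$, use $\lambda_\alpha(\mathrm{Scal})\ge\min\mathrm{Scal}$. If $Y(\Theta)\le0$ and $\alpha\le\alpha_c$, we follow [1]. Let $u$ attain $Y[g]$, with $\|u\|_2=1$. Since $Y[g]\le0$, Hölder's inequality gives

$$
\lambda_\alpha(\mathrm{Scal})\le Y[g]\,\|u\|_{2d/(d-2)}^2\le Y[g]\,V^{-2/d}.
$$

Equality holds for the metric of constant scalar curvature in each conformal class.

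Finally let $\alpha>\alpha_c$. As in [5], we use a conformal factor with a large gradient. Fix $g$, and put $\tilde g=\varphi^{4/(d-2)}g$ and $y=\varphi u$. Conformal covariance gives

$$
\int(\alpha|\nabla u|_{\tilde g}^2+\mathrm{Scal}_{\tilde g}u^2)\,dv_{\tilde g}
=\int\big(\alpha_c|\nabla y|^2+(\alpha-\alpha_c)|\nabla y-y\nabla\log\varphi|^2+\mathrm{Scal}\,y^2\big)\,dv.\tag{9}
$$

Take $\log\varphi=\sin(tf)$ with $f$ a Morse function. For some $c>0$ independent of $t$, the right side is at least

$$
\int\big(c|\nabla y|^2+ct^2\cos^2(tf)|\nabla f|^2y^2+\mathrm{Scal}\,y^2\big)\,dv .
$$

We claim that the infimum of this expression over $\|y\|_2=1$ tends to $+\infty$. Otherwise, along a sequence $t\to\infty$, there are unit vectors $y_t$, bounded in $H^1$, with

$$
\int\cos^2(tf)|\nabla f|^2y_t^2\,dv\to0.
$$

Passing to a subsequence, $y_t\to y$ in $L^2$. The image of the measure $|\nabla f|^2y^2dv$ under $f$ is absolutely continuous. By the Riemann–Lebesgue lemma the same integrals tend to $\frac12\int|\nabla f|^2y^2dv>0$, a contradiction.

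Since $e^{-1}\le\varphi\le e$, the volumes and $L^2$ norms for $g$ and $\tilde g$ are uniformly comparable. The supremum is therefore infinite. ∎

### 5.2 Main theorem

Treating $m$ observations as one multiplies $g$ by $m$ and divides $r_\star$ by $m$. The product $V^{2/d}r_\star$ is unaffected, so we define

$$
\sigma_\star(\Theta)=\inf\big\{V^{2/d}r_\star\ :\ \text{regular models on }\Theta\big\}.
$$

**Theorem 8 (Topological form of the optimal correction).** *Put $d_{\mathrm{all}}=5$, $d_{\mathrm{ML}}=14$ and $d_{\mathrm{unb}}=\infty$. For each of the three classes,*

$$
\sigma_\star(\Theta)=
\begin{cases}
-\dfrac{8\pi}3\chi(\Theta),& d\le2,\\[4pt]
-\dfrac23Y(\Theta),& 3\le d<d_\star\ \text{and}\ Y(\Theta)\le0,\\[4pt]
-\infty,&\text{otherwise}.
\end{cases}
$$

*The infimum is never attained, and it is unchanged if only finite sample spaces are allowed. In particular:*

1. *If $\Theta$ admits positive scalar curvature or $d\ge d_\star$, there are a regular model on a finite set, estimators in the class $\star$, and $c>0$ such that, for all large $n$,*
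$$
\sup_\theta\mathbb E_\theta\,\mathrm{dist}_g(\hat\theta_n,\theta)^2\le\frac dn-\frac c{n^2}.
$$

2. *Otherwise every regular model has a constant $c>0$ such that every sequence in the class $\star$ satisfies, for all large $n$,*
$$
\sup_\theta\mathbb E_\theta\,\mathrm{dist}_g(\hat\theta_n,\theta)^2\ge\frac dn+\frac c{n^2}.
$$

*Proof.* We first show that

$$
\sigma_\star(\Theta)=-\tfrac23\sup_gV^{2/d}\lambda_{\alpha_\star}(\mathrm{Scal}).\tag{10}
$$

The inequality $\ge$ follows from (6).

For the converse, fix a metric $g^0$. For the classes $\mathrm{all}$ and $\mathrm{unb}$, put $T^0=0$. For maximum likelihood, let $b$ be the one-form in (4) for the metric $g^0$, with $f=\mathrm{Scal}$ and $\beta=(d+8)/(d+2)$. Let $T^0$ be the pure trace tensor in (5) with trace $-4b$.

Regard the three formulas of Proposition 5, multiplied by $V^{2/d}$, as functions of the covariant tensors $(g,T,G)$. They are continuous in $C^2\times C^1\times C^0$ and invariant under $(g,T,G)\mapsto(g/t,T/t,G)$. Along the finite models of Proposition 6 they therefore converge to their values at $(g^0,T^0,0)$. By the choice of $T^0$, this value is $-\frac23V^{2/d}\lambda_{\alpha_\star}(\mathrm{Scal})$, computed for $g^0$. This proves (10) and the assertion about finite sample spaces.

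For integers $d\ge3$,

$$
6>\frac{4(d-1)}{d-2}\iff d\ge5,
$$

$$
\frac{6(d+2)}{d+8}>\frac{4(d-1)}{d-2}\iff d^2-14d+4>0\iff d\ge14 .
$$

Proposition 7 now gives the formula for $\sigma_\star$.

Since $r_\star$ is finite, attainment needs to be excluded only when $\sigma_\star$ is finite. In that case put $\alpha=6$ if $d\le2$ and $\alpha=\alpha_c$ otherwise, so that $\alpha\ge\alpha_\star$. Testing with the positive eigenfunction for $\lambda_\alpha(\mathrm{Scal})$ and using Lemma 2 gives

$$
\lambda_{\alpha_\star}(\mathrm{Scal}-\tfrac32\gamma^2)\le\lambda_\alpha(\mathrm{Scal}-\tfrac32\gamma^2)<\lambda_\alpha(\mathrm{Scal}).
$$

By (6) and Proposition 7, $V^{2/d}r_\star>\sigma_\star$.

In case 1 we have $\sigma_\star<0$, so some finite model has $r_\star<0$. In case 2 we have $\sigma_\star\ge0$, so every model has $r_\star>0$. Both conclusions follow from Proposition 5. ∎

### 5.3 Interpretation of the constants

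**Estimation of phases.** The torus $\mathbb T^d$ admits no metric of positive scalar curvature [12]. Thus, however $d\le4$ phases are encoded in a regular model, the maximum risk of every estimator eventually exceeds $d/n$. With five phases there are models in which the risk is below $d/n$ everywhere. With fourteen, maximum likelihood itself can achieve this. By (9), any nonconstant conformal multiple of the flat metric can serve as $g^0$.

**Hyperbolic manifolds.** For a closed hyperbolic three manifold, Perelman's work gives $Y=-6V_{\mathrm{hyp}}^{2/3}$ [2]. The sharp bound is therefore $r_\star>4(V_{\mathrm{hyp}}/V)^{2/3}$.

**Smooth structures.** A minimal complex surface of general type has $Y=-4\pi\sqrt{2c_1^2}$ [15]. The Barlow surface [6] has $c_1^2=1$, so $\sigma_\star=8\sqrt2\,\pi/3$. It is homeomorphic to $\mathbb{CP}^2\#8\overline{\mathbb{CP}}{}^2$, which admits positive scalar curvature and has $\sigma_\star=-\infty$. Whether the bound $d/n$ can be improved thus depends on the smooth structure of the parameter space.

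**Remark 9 (Gaussian regression).** Let $X\sim N(F(\theta),I)$ for an embedding $F$. Then $T=0$ and $\gamma^2=|\nabla^2F|^2$. The Gauss equation gives $\gamma^2\ge-\mathrm{Scal}$, hence $\mathrm{Scal}-\frac32\gamma^2\le\frac32\mathrm{Scal}$ and

$$
r_{\mathrm{all}}\ge-\lambda_4(\mathrm{Scal}).
$$

Since $4<\alpha_c$, a negative coefficient in Gaussian regression requires $\Theta$ to admit positive scalar curvature, whatever its dimension.

## 6. Extension to the Full Second Moment

We say that a sequence of estimators *improves the information bound in every direction* if, for some $c>0$,

$$
\mathbb E_\theta[\Delta_n\otimes\Delta_n]\preceq\Big(\frac1n-\frac c{n^2}\Big)g
$$

for all $\theta$ and all large $n$. For this stronger requirement an obstruction remains in every dimension.

**Theorem 10 (Improvement in every direction).** *Some regular model on $\Theta$ has such estimators if and only if there are a smooth metric $g$ and a smooth vector field $Z$ with*

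$$
\mathrm{Ric}+\tfrac12\mathcal L_Zg-\tfrac16Z\otimes Z\succ0.\tag{11}
$$

*Some regular model has such estimators in the class $\mathrm{unb}$ if and only if $\Theta$ admits positive Ricci curvature. In both cases the sample space can be taken finite, and $\pi_1(\Theta)$ is finite.*

*Proof.* For $Z=-3b$,

$$
\mathcal C(b)=Q-\tfrac23\big(\mathrm{Ric}+\tfrac12\mathcal L_Zg-\tfrac16Z\otimes Z\big).\tag{12}
$$

Suppose $C_n\preceq-cg$. Theorem 3(2) gives $b\in L^2$ with $\mathcal C(b)\preceq-cg$ in distributions. Lemma 12 below replaces $b$ by a smooth one-form with $\mathcal C(b)\prec0$. Since $Q\succeq0$, this gives (11). In the class $\mathrm{unb}$ the weak limit is $b=0$, and $\mathrm{Ric}\succ0$.

Conversely, let $(g^0,Z)$ satisfy (11), with $Z=0$ in the case of positive Ricci curvature. Fix the one-form $b=-\frac13g^0(Z,\cdot)$ and take the models of Proposition 6 with $T^0=0$. As covariant tensors, $Q\to0$ and the remaining terms of $\mathcal C(b)$ converge uniformly to their values for $g^0$. Hence $\mathcal C(b)\prec0$ for large $t$, and Theorem 3(1) applies.

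Finally, a complete manifold with $\mathrm{Ric}+\frac12\mathcal L_Zg\succeq cg$ for some $c>0$ has finite fundamental group [22]. ∎

By Perelman's elliptization theorem, the three manifolds in Theorem 10 are exactly the spherical space forms.

## 7. Conclusion and Outlook

For a single model, the correction of order $1/n^2$ depends on likelihood moments that the Fisher metric does not determine. After optimization over models, only an invariant of the smooth parameter manifold remains. Bias does not change this invariant in dimensions at most four, while from dimension five on it makes the optimal coefficient $-\infty$. The bias of maximum likelihood is tied to the cubic tensor, which also adds variance, and this delays the transition to dimension fourteen.

All statements above fix the model before letting $n$ grow. It remains to determine how large the sample space and the sample size must be for a prescribed gain, and what the optimal coefficient is when the Fisher metric is fixed without rescaling.

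## 8. Appendix

### 8.1 An identity for arbitrary estimators

The lower bound uses two integrations by parts in the parameter. The first is that of the van Trees inequality [10], and the second detects $Q$. Put

$$
a_{jk}=q_{jk}+g_{jk}+\tfrac14T_{jkl}s_l=h_{jk}-\tfrac14T_{jkl}s_l,\qquad A_{jk}=\sum_{m=1}^na_{jk}(X_m),
$$

$$
B_j=\frac1n\big(\nabla_kA_{jk}+U_kA_{jk}\big).
$$

Orthogonality of $h$ to $1$ and $s$ gives $\mathbb Ea=0$ and

$$
\mathbb E[s_ia_{jk}]=-\tfrac14T_{ijk},\qquad
\mathbb E[a_{ik}a_{jk}]=G_{ij}+\tfrac1{16}T_{ikl}T_{jkl},\qquad
\mathbb E[(q_{ik}+g_{ik})a_{jk}]=Q_{ij}.\tag{13}
$$

By (1), $\mathbb EB=0$ and $\mathbb E\nabla_ka_{jk}=\tau_j/4$. Hence, in every $L^p$ and uniformly in $\theta$,

$$
B_j=n^{-1}A_{jk}U_k+\tfrac14\tau_j+O(n^{-1/2}).\tag{14}
$$

In particular all moments of $B$ are bounded. Pairing the indices in the fourth moment of sums of independent centered variables gives

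$$
\mathbb E[B_iB_j]=\mathbb E[a_{ik}a_{jk}]+\mathbb E[a_{ik}s_l]\,\mathbb E[a_{jl}s_k]+O(n^{-1/2})=Q_{ij}+O(n^{-1/2}).\tag{15}
$$

**Proposition 11 (Second moment identity).** *Let $\eta=n\Delta_n-U$. Along any subsequence on which $\int\operatorname{tr}C_n\,dv$ is bounded above, $\int\mathbb E|\eta|^2dv$ is bounded, and*

$$
C_n=Q-\tfrac23\mathrm{Ric}+\mathcal L_{b_n}g+\mathbb E[(\eta-B)\otimes(\eta-B)]+o(1)\tag{16}
$$

*in the sense of distributions.*

*Proof.* Write $\Delta=\Delta_n$ and $\delta=|\Delta|$. Let $\|\cdot\|_p$ be the norm for the measure $dv(\theta)\,P_\theta^{\otimes n}(dx)$, and put $N=1+\|\eta\|_2^2$, which is finite for each $n$. Implied constants depend only on the model.

*Step 1. Higher moments.* We have $\delta\le(|U|+|\eta|)/n$ and $\delta\le\operatorname{diam}\Theta$. Thus $\delta^m=O(|U/n|^m+|\eta/n|^2)$ for $m=3,4$, and

$$
\|\delta^3\|_1=O(Nn^{-3/2}),\qquad \|\delta^4\|_1=O(Nn^{-2}).\tag{17}
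$$

Let $H$ be either $|U|/\sqrt n$ or $|B|$. Its eighth moment is bounded, so splitting at $H=n^{1/4}$ gives

$$
\|\delta^4H\|_1=O(Nn^{-7/4}).\tag{18}
$$

*Step 2. Removal of the cut locus.* Let $\zeta$ be a smooth function on $\Theta\times\Theta$, equal to one near the diagonal and supported within the injectivity radius. Put

$$
\tilde\Delta=\zeta(\theta,\hat\theta_n)\Delta,\qquad \tilde\eta=n\tilde\Delta-U,\qquad \tilde b=n\mathbb E\tilde\Delta.
$$

For fixed data, $\tilde\Delta$ is smooth in $\theta$ with uniformly bounded derivatives. Near the diagonal it is minus the gradient of $\frac12\mathrm{dist}(\cdot,\hat\theta_n)^2$. The standard expansion of the Hessian of this function gives

$$
\tilde\Delta-\Delta=O(\delta^4),\qquad \nabla_j\tilde\Delta_i=-g_{ij}+\tfrac13R_{ikjl}\Delta_k\Delta_l+O(\delta^3).\tag{19}
$$

These estimates also hold away from the diagonal, where $\delta$ is bounded below. By (17), $\tilde b-b_n=O(N/n)$ in $L^1$.

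*Step 3. The Ricci term.* Apply (1) to $n\tilde\Delta_i$. By (17), (18) and (19),

$$
n\mathbb E[\Delta_iU_j]=ng_{ij}+\nabla_j\tilde b_i-\tfrac13R_{ikjl}\,n\mathbb E[\Delta_k\Delta_l]+O_{L^1}(Nn^{-1/4}).
$$

Expanding $n\Delta=U+\eta$ gives $n\mathbb E[\Delta\otimes\Delta]=g+O_{L^1}(Nn^{-1/2})$. We also have the exact identity

$$
C_n=n\mathbb E[\Delta\otimes U+U\otimes\Delta]-2ng+\mathbb E[\eta\otimes\eta].
$$

Together these yield

$$
C_n=\mathcal L_{\tilde b}g-\tfrac23\mathrm{Ric}+\mathbb E[\eta\otimes\eta]+O_{L^1}(Nn^{-1/4}).\tag{20}
$$

Take the trace and integrate. The divergence term vanishes, so $N\le O(1)+O(Nn^{-1/4})$. Hence $N=O(1)$.

*Step 4. The tensor $Q$.* Apply (1) to $n^{-1}\tilde\eta_iA_{jk}$ and contract:

$$
\mathbb E[\tilde\eta_iB_j]=\nabla_k\big(n^{-1}\mathbb E[\tilde\eta_iA_{jk}]\big)-n^{-1}\mathbb E[(\nabla_k\tilde\eta_i)A_{jk}].
$$

We have $\|\tilde\eta\|_2\le\|\eta\|_2+O(n\|\delta^2\|_2)=O(1)$ and $\|A\|_2=O(\sqrt n)$. The first term on the right is thus the divergence of a tensor tending to zero in $L^1$. By (19),

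$$
\nabla_k\tilde\eta_i=-\sum_{m=1}^n\big(q_{ik}(X_m)+g_{ik}\big)+O(n\delta^2).
$$

By (13), the second term is therefore $Q_{ij}$, up to an error of $L^1$ norm $O(\|\delta^2\|_2\|A\|_2)=O(n^{-1/2})$. By (18), replacing $\tilde\eta$ by $\eta$ on the left costs $O(n^{-3/4})$ in $L^1$.

Thus $\mathbb E[\eta\otimes B]\to Q$ in distributions. With (15) this gives

$$
\mathbb E[\eta\otimes\eta]=\mathbb E[(\eta-B)\otimes(\eta-B)]+Q+o(1).
$$

Substitution in (20) proves (16). ∎

### 8.2 Proof of Theorem 3

*Step 1. The lower bound.* Since $\mathbb E\eta=b_n$, Proposition 11 shows that $b_n$ is bounded in $L^2$, so a subsequence converges weakly. Since $\mathbb EB=0$,

$$
\mathbb E[(\eta-B)\otimes(\eta-B)]\succeq b_n\otimes b_n.
$$

Pair (16) with $W\succeq0$. The term $\mathcal L_{b_n}g$ converges, and $b\mapsto\int W(b,b)\,dv$ is weakly lower semicontinuous. This proves part 2.

*Step 2. Localization of maximum likelihood.* The Kullback–Leibler divergence $K(\theta,\theta')$ is smooth by the domination in Section 2.1. It is positive off the diagonal and has Hessian $g$ in $\theta'$ on the diagonal. By compactness, $K(\theta,\theta')\ge c\,\mathrm{dist}(\theta,\theta')^2$ for some $c>0$.

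Fix the true parameter $\theta$ and put

$$
\xi(\theta')=\frac1n\sum_{m=1}^n\log\frac{p_{\theta'}(X_m)}{p_\theta(X_m)}+K(\theta,\theta'),\qquad \omega=\|\xi\|_{C^4}.
$$

The function $\xi$ is an average of independent centered smooth functions. The Sobolev and Marcinkiewicz–Zygmund inequalities give $\omega=O(n^{-1/2})$ in every $L^p$, uniformly in $\theta$.

Let $v$ be the normal error of $\hat\theta_n^{\mathrm{ML}}$. Maximality of the likelihood and $\xi(\theta)=0$ give

$$
c|v|^2\le K(\theta,\hat\theta_n^{\mathrm{ML}})\le\xi(\hat\theta_n^{\mathrm{ML}})\le\omega|v|,
$$

so $|v|\le\omega/c$.

*Step 3. Stochastic expansion.* Let $\xi_j$ and $K_j$ be the derivatives of order $j$ of $\xi$ and $K(\theta,\cdot)$ at the origin of normal coordinates. Then

$$
\xi_1=U/n,\qquad \xi_2=n^{-1}\sum_m\big(q(X_m)+g\big),\qquad K_3=-T/2,
$$

the last by (2). For $\omega$ below a fixed threshold, the score equation reads

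$$
v=\xi_1+\xi_2v+\tfrac14T(v,v)+\tfrac12\xi_3(v,v)-\tfrac16K_4(v,v,v)+O(\omega^4).
$$

Substituting this equation into itself gives $v=\Pi_1+\Pi_2+\Pi_3+O(\omega^4)$. Here $\Pi_j$ is a homogeneous polynomial of degree $j$ in $(\xi_1,\xi_2,\xi_3)$, with coefficients smooth in $\theta$, and

$$
\Pi_1=U/n,\qquad (\Pi_2)_j=n^{-2}A_{jk}U_k .
$$

In these coordinates the shift adds $w(v)/n+O(n^{-2})$. The shifted estimator therefore satisfies

$$
\Delta_n=\Pi_1+\Pi_2+\Pi_3+n^{-1}\big(w+\nabla_{\Pi_1}w\big)(\theta)+O(\omega^4+n^{-2}).\tag{21}
$$

When $\omega$ exceeds the threshold, (21) holds trivially because $\Delta_n$ is bounded.

*Step 4. Identification of the limit.* Monomials in centered averages of degrees one, two, three and four have expectations of the forms $0$, $c_2/n$, $c_3/n^2$ and $c_4/n^2+O(n^{-3})$. Here the coefficients are continuous in $\theta$. Monomials of higher degree have expectation $O(n^{-5/2})$. Since $\mathbb E[\Pi_1\otimes\Pi_1]=g/n$, squaring (21) shows that $C_n$ converges uniformly to a continuous tensor.

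By (14) and (21),

$$
\eta=B-\tfrac14\tau+w+O(n^{-1/2})=B+b+O(n^{-1/2})
$$

in $L^2$, uniformly in $\theta$. Thus $b_n\to b$ uniformly, and (16) identifies the limit of $C_n$ as $\mathcal C(b)$. This proves part 1. ∎

### 8.3 Smoothing of the limiting bias

**Lemma 12 (Smoothing).** *Let $S$ be a smooth symmetric tensor, and let $b\in L^2$ satisfy $\mathcal L_bg+b\otimes b\preceq S$ in distributions. For every $c>0$ there is a smooth $b'$ with $\mathcal L_{b'}g+b'\otimes b'\preceq S+cg$.*

*Proof.* We use a tensor version of the Riemannian convolution of Greene and Wu [11]. Let $\mathsf P_{xy}$ be parallel transport from $y$ to $x$ along the shortest geodesic, and set

$$
JF(x)=\int k_\varepsilon(x,y)\,\mathsf P_{xy}F(y)\,dv(y).
$$

Here $k_\varepsilon$ is a standard nonnegative mollifier of radius $\varepsilon$, depending only on $\mathrm{dist}(x,y)$. We multiply it by a constant so that its mass is at most one and tends uniformly to one. Then $J$ preserves the order of symmetric tensors, and $Jb\otimes Jb\preceq J(b\otimes b)$.

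The first variation formula gives $\nabla_xk_\varepsilon=-\mathsf P_{xy}\nabla_yk_\varepsilon$. The covariant derivatives of $\mathsf P_{xy}$ in either variable are $O(\mathrm{dist}(x,y))$. Integration by parts therefore gives $\nabla Jb-J\nabla b=O(\varepsilon J|b|)$, and

$$
\mathcal L_{Jb}g+Jb\otimes Jb\preceq JS+O(\varepsilon J|b|)\,g.\tag{22}
$$

Since $JS\to S$ uniformly, it suffices to prove that $b$ is bounded.

Test the trace of the hypothesis against $\zeta^2$. Young's inequality gives

$$
\int\zeta^2|b|^2dv\le16\int|\nabla\zeta|^2dv+O(1)\int\zeta^2dv .
$$

With a cutoff at scale $\varepsilon$, the integral of $|b|^2$ over a ball of radius $\varepsilon$ is $O(\varepsilon^{d-2})$. Hence $\varepsilon J|b|=O(1)$, and the right side of (22) is at most $L^2g$ with $L$ independent of $\varepsilon$.

Along a unit speed geodesic defined on $\mathbb R$, the tangential component $y$ of $Jb$ is bounded and satisfies $2y'+y^2\le L^2$. If $y<-L$ at some time, then $y$ is unbounded forward in time. If $y>L$ at some time, it is unbounded backward. Hence $|Jb|\le L$. Since $Jb\to b$ in $L^2$, we obtain $|b|\le L$ almost everywhere. ∎
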